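\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\bX}{\overline X}
\newcommand{\bS}{\overline S}
\newcommand{\bZ}{\overline Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}

\title{\Large\bf Sharp thresholds and all primal-dual exponents for the robust isolated calmness of spectral norm regularized problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
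\begin{document}
\maketitle

\begin{abstract}
For spectral norm regularized convex problems, the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) mapping is governed by four conditions: the strict Robinson constraint qualification (SRCQ) and the second-order sufficient condition (SOSC) of the primal and of the dual problem. At a unique KKT point we attach a H\"older exponent to each of them, and we determine all relations among these four exponents and that of the KKT mapping. The relations hold for every polyhedral convex function of the singular values, and every rational quadruple satisfying them is attained by a spectral norm problem. As a consequence, the KKT mapping is robustly isolated calm if and only if the primal and dual objectives grow with some orders $p,q<4$ such that $\max\{2/p+1/q,\,1/p+2/q\}>1$, for instance with orders less than three. No other rational pair of orders suffices.

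\medskip\noindent{\bf MSC codes:} 90C25, 90C31, 49J53
\end{abstract}

\section{Introduction}
We study the regularized matrix optimization problem
\begin{equation}\label{p}
\begin{array}{cl}
\min\limits_{X\in\Re^{m\times n}} & h(\cQ X)+\langle C,X\rangle+\theta(X)\\
{\rm s.t.} & \cB X-b\in\cP.
\end{array}
\end{equation}
Here $m\le n$, the maps $\cQ$ and $\cB$ are linear, $\cP\subseteq\Re^l$ is a polyhedral convex cone, and $h:\Re^d\to\Re$ is convex and of class $C^2$, with positive definite Hessian at the solution considered (see Remark \ref{hyp}). The regularizer is a \emph{polyhedral spectral function}: $\theta=f\circ\sigma$, where $\sigma(X)$ is the vector of singular values and $f$ is a proper polyhedral convex function invariant under signed permutations. The leading example is the spectral norm $\|\cdot\|_2$, which arises in matrix approximation \cite{TT1998,W1993}. The nuclear norm $\|\cdot\|_*$, the Ky Fan norms and the indicators of their balls are other examples.

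The isolated calmness of the KKT mapping (ICKKTM) is a standard route to linear convergence of primal-dual algorithms \cite{HSZ2018}. Ding, Sun and Zhang \cite{DSZ2017} characterize its robust version, for $C^2$-cone reducible conic programs, by the SOSC together with the SRCQ. Mordukhovich, Tang and Wang \cite{MTW2025} treat composite problems.

For problems of the form (\ref{p}), the SOSC of either member of the primal-dual pair is equivalent to the SRCQ of the other, so the robust ICKKTM has four equivalent descriptions. Cui and Sun \cite{CS2018} prove this for the nuclear norm, and Yin, Chen and Zhang \cite[Theorem 4.4]{YCZ2024} for the spectral norm. Nghia and Pham \cite{NP2026} obtain such first-order criteria for all regularizers that, together with their conjugates, have quadratic growth, a class containing ours. Li and Li \cite{LL2026} compare primal, dual and KKT error bounds under rank or strong convexity assumptions. These results concern Lipschitz estimates. H\"older estimates are known for linear matrix inequalities \cite{Sturm2000} and for the subdifferential of a single convex function (see \cite{KLYZ2021}). Jiang \cite{Jiang2026} derives one for a particular semidefinite program with a unique KKT point.

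This leaves two questions. What remains of the theorem of \cite{YCZ2024} when its conditions fail, and how far can they be weakened? We answer both. At a unique KKT point, let $\gamma_P,\gamma_D\in(0,\frac12]$ be the reciprocals of the primal and dual growth orders. Let $\eta_P,\eta_D\in(0,1]$ be the exponents of the H\"older versions of the primal and dual SRCQ, and let $\rho\in(0,1]$ be the exponent of the KKT mapping. We prove that these numbers are rational, that
\begin{equation}\label{region}
\eta_P,\eta_D\in(0,\tfrac12]\cup\{1\},\qquad
\frac{\eta_D}{2}\le\gamma_P\le(1-\gamma_D)\eta_D,\qquad
\frac{\eta_P}{2}\le\gamma_D\le(1-\gamma_P)\eta_P,
\end{equation}
and that $\rho=\gamma/(1-\gamma)$ with $\gamma=\min\{\gamma_P,\gamma_D\}$. We also prove that there are no other relations, even for the spectral norm. The known theory describes the single point $\gamma_P=\gamma_D=\frac12$, $\eta_P=\eta_D=\rho=1$. The upper bounds in (\ref{region}) couple the two problems, and this coupling yields new characterizations of the robust ICKKTM with optimal thresholds.

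Section 2 collects the tools we quote. Section 3 contains the variational estimates. In Section 4 we derive the relations above, show that they are complete, and deduce the characterizations. Section 5 concludes.

We use the following notation for matrices.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\sym X:=\frac12(X+X^T)$.
\item For a finite set $J$, $\mathcal S^J$ is the space of symmetric matrices indexed by $J$, and $E_{ij}$ are the matrix units. We write $M\succeq0$ and $M\succ0$ for positive semidefiniteness and definiteness.
\end{itemize}

\section{Notation and Preliminaries}
For a closed convex set $\Omega$, the symbols $\cT_\Omega$, $\mathcal N_\Omega$, $\Pi_\Omega$ and $\delta_\Omega$ stand for its tangent cone, normal cone, projection and indicator. The polar of a cone $K$ is $K^\circ$. Let $g$ be closed, proper and convex, with conjugate $g^*$, and let $v\in\partial g(x)$. The critical cone and the second subderivative are
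\[
\cC_g(x,v):=\mathcal N_{\partial g(x)}(v),\qquad
{\rm d}^2g(x|v)(H):=\liminf_{t\downarrow0,\ H'\to H}\frac{g(x+tH')-g(x)-t\langle v,H'\rangle}{t^2/2}.
\]
For finite $g$ we have $\cC_g(x,v)=\{H\mid g'(x;H)=\langle v,H\rangle\}$.

\begin{definition}
Let $\varrho\in(0,1]$. A set-valued mapping $\Gamma$ is \emph{robustly isolated calm of order $\varrho$} at $\bar u$ for $\bar v$ if there are $\kappa>0$ and neighborhoods $\mathcal U$ of $\bar u$ and $\mathcal V$ of $\bar v$ such that
\[
\emptyset\ne\Gamma(u)\cap\mathcal V\subseteq\{v\mid\|v-\bar v\|\le\kappa\|u-\bar u\|^\varrho\}\qquad\forall u\in\mathcal U.
\]
Order $1$ is the robust isolated calmness of \cite{DSZ2017}.
\end{definition}

We use three classical facts.
\begin{itemize}
\item[(F1)] If $T$ is maximal monotone on a Euclidean space and $T(0)$ is nonempty and bounded, then $T$ is nonempty-valued and bounded on a neighborhood of $0$ \cite[Chapter 12]{RW1998}.
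\item[(F2)] A positive semialgebraic function on $(0,\varepsilon)$ equals $cr^e(1+o(1))$ as $r\downarrow0$, for some $c>0$ and some rational $e$ \cite{DM1996}.
\item[(F3)] If $\theta=f\circ\sigma$ is a polyhedral spectral function, then $\theta$ is closed and convex, and $\theta^*=f^*\circ\sigma$ is again a polyhedral spectral function \cite{Lewis1995}.
\end{itemize}

\section{Variational Analysis of Spectral Functions and Growth Conditions}
We need two properties of a polyhedral spectral function $\theta$. By (F3), both also apply to $\theta^*$. The first is due to Cui, Ding and Zhao \cite{CDZ2017}; see also \cite[Remark 3.5]{NP2026}.

\begin{proposition}\label{qg}
Let $\bS\in\partial\theta(\bX)$. There is $c>0$ such that, for all $X$ near $\bX$,
\[
\theta(X)-\theta(\bX)-\langle\bS,X-\bX\rangle\ge c\,\dist(X,\partial\theta^*(\bS))^2.
\]
\end{proposition}

The left-hand side vanishes on $\partial\theta^*(\bS)$. Hence, as in \cite[Theorem 3.3]{NP2026},
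\begin{equation}\label{ker}
{\rm d}^2\theta(\bX|\bS)(H)=0\iff H\in\cT_{\partial\theta^*(\bS)}(\bX).
\end{equation}

\begin{proposition}\label{arc}
Let $\bS\in\partial\theta(\bX)$, $\Omega:=\partial\theta^*(\bS)$ and $H\in\cT_\Omega(\bX)$. Then $\dist(\bX+tH,\Omega)=O(t^2)$ as $t\downarrow0$.
\end{proposition}
\begin{proof}
We first show that $\Omega$ is a spectrahedron, by an argument familiar from \cite{SS2020}. Describe the epigraph of $f$ by finitely many linear inequalities and close this system under signed permutations. This describes the epigraph of $\theta$ by finitely many inequalities $\langle a,\sigma(X)\rangle+\beta\le\epsilon\tau$, with $a_1\ge\dots\ge a_m\ge0$ and $\epsilon\ge0$. Each $\langle a,\sigma(X)\rangle$ is a nonnegative combination of Ky Fan norms. The Ky Fan $k$-norm is the largest eigenvalue of the $k$-th additive compound of $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, which is symmetric and linear in $X$. Largest eigenvalues add under Kronecker sums. Therefore the epigraph is a spectrahedron, and
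\[
\Omega=\{X\mid\theta(X)\le\langle X,\bS\rangle-\theta^*(\bS)\}=\{X\mid R(X)\succeq0\}
\]
for some affine map $R$ with symmetric values.

Take $X_0$ in the relative interior of $\Omega$. Then $\ker R(X_0)\subseteq\ker R(X)$ for $X\in\Omega$, and hence for $X\in{\rm aff}\,\Omega$. If $R(X_0)=0$, then $\Omega$ is affine and there is nothing to prove. Otherwise we compress $R$ to the range of $R(X_0)$, so that $\Omega=\{X\in{\rm aff}\,\Omega\mid R(X)\succeq0\}$ and $R(X_0)\succ0$.

Write $R(\bX+tH)=R(\bX)+tR'$. As $H$ is tangent, the quadratic form of $R'$ is nonnegative on $\ker R(\bX)$. A Schur complement gives $R(\bX+tH)\succeq-ct^2I$ for some $c$ and all small $t$. Thus $(1-c't^2)(\bX+tH)+c't^2X_0\in\Omega$ for a large constant $c'$ and all small $t$.
\end{proof}

The rest of this section uses only convexity. Let $L$ be a subspace of a Euclidean space $\mathcal Y$, and let $G$ be closed and convex on $\mathcal Y$ with $G\ge G(0)=0$. Then also $G^*\ge G^*(0)=0$. Put
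\[
\Phi:=\{z\mid G(z)=0\},\qquad\Psi:=\{\lambda\mid G^*(\lambda)=0\},
\]
and, for $(u,v)\in L^\perp\times L$,
\[
\Sigma(u,v):=\{(z,\lambda)\mid\lambda\in\partial G(z),\ \Pi_{L^\perp}z=u,\ \Pi_L\lambda=v\}.
\]
This setting is symmetric under the exchange of $(G,L)$ and $(G^*,L^\perp)$. By the Fenchel equality,
\begin{equation}\label{fenchel}
G(z)+G^*(\lambda)=\langle z,\lambda\rangle=\langle z,v\rangle+\langle u,\lambda\rangle\qquad\forall(z,\lambda)\in\Sigma(u,v),
\end{equation}
and $\Sigma(0,0)=(L\cap\Phi)\times(L^\perp\cap\Psi)$. For $p\ge2$, we say that $(G,L)$ has \emph{growth of order $p$} if $\|z\|^p=O(G(z))$ for $z\in L$ near $0$. Since $\Phi$ is convex, this forces $L\cap\Phi=\{0\}$.

\begin{proposition}\label{exist}
If $\Sigma(0,0)=\{0\}$, then $\Sigma(u,v)$ is nonempty for all small $(u,v)$, and its elements tend uniformly to $0$ as $(u,v)\to0$.
\end{proposition}
\begin{proof}
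Consider the partial inverse of Spingarn \cite{Spingarn1983},
\[
T(u+v):=\{\Pi_Lz+\Pi_{L^\perp}\lambda\mid(z,\lambda)\in\Sigma(u,v)\}.
\]
Its graph is the image of the graph of $\partial G$ under a linear bijection preserving $\langle z,\lambda\rangle$, so $T$ is maximal monotone. Since $T(0)=\{0\}$ and the graph is closed, (F1) gives the result.
\end{proof}

The next estimate is the key one. It says that growth of the dual problem extends growth of the primal problem to infeasible points. The dyadic iteration in its proof is modeled on Marchaud's inequality \cite{Marchaud1927}.

\begin{proposition}\label{extend}
Let $(G,L)$ have growth of order $p$ and $(G^*,L^\perp)$ growth of order $q$, with $(p,q)\ne(2,2)$. Put $q':=q/(q-1)$. Then, for $z\in\mathcal Y$ near $0$,
\begin{equation}\label{ext}
\|z\|^p=O\big(G(z)+\dist(z,L)^{q'}\big).
\end{equation}
\end{proposition}
\begin{proof}
By Proposition \ref{exist}, for small $u\in L^\perp$ we can choose $(\xi(u),\lambda(u))\in\Sigma(u,0)$, and this pair tends to $0$ with $u$. As $\lambda(u)\in L^\perp$, (\ref{fenchel}) and the dual growth give
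\[
G(\xi(u))\le\|u\|\|\lambda(u)\|-c\|\lambda(u)\|^q\le c'\|u\|^{q'}.
\]
Put $e:=q'/p<1$. The point $\frac23\xi(u)+\frac13\xi(-2u)$ lies in $L$, and by convexity $G$ is $O(\|u\|^{q'})$ there. The primal growth yields $\|2\xi(u)+\xi(-2u)\|=O(\|u\|^e)$. Consequently the function $\mu(r):=r^{-e}\sup_{\|u\|\le r}\|\xi(u)\|$ satisfies
\[
\mu(r)\le2^{e-1}\mu(2r)+c''\qquad(0<r\le r_0)
\]
for a small $r_0>0$. It is bounded on $[r_0,2r_0]$, and $2^{e-1}<1$. Iterating, we see that $\mu$ is bounded on $(0,r_0]$, that is, $\|\xi(u)\|^p=O(\|u\|^{q'})$.

Now let $z$ be near $0$ and put $u:=\Pi_{L^\perp}z$. Then $\frac12(z+\xi(-u))\in L$, so convexity and the primal growth give $\|z+\xi(-u)\|^p=O(G(z)+\|u\|^{q'})$. Together with the bound on $\xi$, this proves (\ref{ext}).
\end{proof}

\section{The Robust ICKKTM and Its Exponents}
The dual of problem (\ref{p}) is
\begin{equation}\label{d}
\begin{array}{cl}
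\max\limits_{w,y,S} & -h^*(w)-\langle b,y\rangle-\delta_{\cP^\circ}(y)-\theta^*(S)\\
{\rm s.t.} & \cQ^*w+\cB^*y+S+C=0.
\end{array}
\end{equation}
As in \cite{YCZ2024}, the KKT mapping is $S_{\rm KKT}(\delta):=\{Z=(X,y,S)\mid F(Z)=\delta\}$, where
\[
F(Z):=\begin{bmatrix}
C+\cB^*y+\cQ^*\nabla h(\cQ X)+S\\
\cB X-b-\Pi_\cP(\cB X-b+y)\\
X-{\rm Prox}_\theta(X+S)
\end{bmatrix}.
\]
Throughout this section $\bZ=(\bX,\bar y,\bS)\in S_{\rm KKT}(0)$ is fixed, $\bar w:=\nabla h(\cQ\bX)$, and $\nabla^2h(\cQ\bX)\succ0$. By the inverse function theorem, $h^*$ is $C^2$ near $\bar w$ with positive definite Hessian.

Consider the mutually polar cones $\cC_\cP:=\cT_\cP(\cB\bX-b)\cap\bar y^\perp$ and $\cC_{\cP^\circ}:=\cT_{\cP^\circ}(\bar y)\cap(\cB\bX-b)^\perp$. With the sigma terms written as second subderivatives, the four conditions of \cite{CS2018,YCZ2024} read as follows.
\begin{itemize}
\item \emph{Primal SRCQ:} $\{(\cB H,H)\mid H\in\Re^{m\times n}\}+\cC_\cP\times\cC_\theta(\bX,\bS)=\Re^l\times\Re^{m\times n}$.
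\item \emph{Dual SRCQ:} $\cQ^*\Re^d+\cB^*\cC_{\cP^\circ}+\cC_{\theta^*}(\bS,\bX)=\Re^{m\times n}$.
\item \emph{Primal SOSC:} $\langle\cQ H,\nabla^2h(\cQ\bX)\cQ H\rangle+{\rm d}^2\theta(\bX|\bS)(H)>0$ for all $H\ne0$ with $\cB H\in\cC_\cP$.
\item \emph{Dual SOSC:} $\langle H_w,\nabla^2h^*(\bar w)H_w\rangle+{\rm d}^2\theta^*(\bS|\bX)(H_S)>0$ for all $(H_w,H_y,H_S)\ne0$ with $\cQ^*H_w+\cB^*H_y+H_S=0$ and $H_y\in\cC_{\cP^\circ}$.
\end{itemize}

To apply Section 3, let $\cA X:=(\cQ X,\cB X,X)$, let $L$ be the range of this injective map, and put
\[
g(z):=h(z_1)+\delta_\cP(z_2-b)+\theta(z_3),\qquad\bar\lambda:=(\bar w,\bar y,\bS),
\]
\[
G(z):=g(\cA\bX+z)-g(\cA\bX)-\langle\bar\lambda,z\rangle.
\]
Then $G^*(\lambda)=g^*(\bar\lambda+\lambda)-g^*(\bar\lambda)-\langle\cA\bX,\lambda\rangle$. Thus $G(\cA H)$ is the optimality gap of $\bX+H$ in (\ref{p}), and for $\lambda\in L^\perp$, $G^*(\lambda)$ is the optimality gap of $\bar\lambda+\lambda$ in (\ref{d}). Growth of $(G,L)$ and of $(G^*,L^\perp)$ is therefore the usual growth of the primal and the dual problem. The zero sets are
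\begin{align*}
\Phi&=\{\cQ\bX\}\times\big(b+(\cP\cap\bar y^\perp)\big)\times\partial\theta^*(\bS)-\cA\bX,\\
\Psi&=\{\bar w\}\times\mathcal N_\cP(\cB\bX-b)\times\partial\theta(\bX)-\bar\lambda,
\end{align*}
with tangent cones $\cT_\Phi(0)=\{0\}\times\cC_\cP\times\cT_{\partial\theta^*(\bS)}(\bX)$ and $\cT_\Psi(0)=\{0\}\times\cC_{\cP^\circ}\times\cT_{\partial\theta(\bX)}(\bS)$. Using (\ref{ker}) in the SOSCs and taking polars in the SRCQs, we recover the known equivalences
\begin{equation}\label{cones}
\begin{aligned}
\text{primal SOSC}&\iff L\cap\cT_\Phi(0)=\{0\}\iff\text{dual SRCQ},\\
\text{dual SOSC}&\iff L^\perp\cap\cT_\Psi(0)=\{0\}\iff\text{primal SRCQ}.
\end{aligned}
\end{equation}

The function $G$ is a separable sum of three nonnegative terms. The first is comparable to $\|z_1\|^2$ near $0$. The second is polyhedral, so Hoffman's error bound applies to it. The third is covered by Propositions \ref{qg} and \ref{arc}. Hence
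\begin{equation}\label{two}
\dist(z,\Phi)^2=O(G(z))\ \text{ near }0,\qquad\dist(t\zeta,\Phi)=O(t^2)\ \text{ for each }\zeta\in\cT_\Phi(0).
\end{equation}
The same holds for $G^*$ and $\Psi$, so every argument below has a dual counterpart.

\begin{definition}\label{exps}
Suppose that $S_{\rm KKT}(0)=\{\bZ\}$, or equivalently $\Sigma(0,0)=\{0\}$. The \emph{growth exponents} $\gamma_P,\gamma_D\in(0,\frac12]$ and the \emph{SRCQ exponents} $\eta_P,\eta_D\in(0,1]$ are the largest numbers in these intervals such that, near the origin,
\[
\begin{array}{llll}
\|z\|=O(G(z)^{\gamma_P}) & \text{on }L,\qquad & \|z\|=O(\dist(z,L)^{\eta_D}) & \text{on }\Phi,\\[3pt]
\|\lambda\|=O(G^*(\lambda)^{\gamma_D}) & \text{on }L^\perp,\qquad & \|\lambda\|=O(\dist(\lambda,L^\perp)^{\eta_P}) & \text{on }\Psi.
\end{array}
\]
\end{definition}

Our first theorem is the quantitative form of the duality between SRCQ and SOSC.

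\begin{theorem}\label{relations}
Let $\bZ$ be the unique KKT point. Then the four exponents exist, are rational, and satisfy (\ref{region}). Moreover,
\begin{itemize}
\item[(i)] the primal SOSC, the dual SRCQ, $\gamma_P=\frac12$ and $\eta_D=1$ are equivalent;
\item[(ii)] the dual SOSC, the primal SRCQ, $\gamma_D=\frac12$ and $\eta_P=1$ are equivalent.
\end{itemize}
\end{theorem}
\begin{proof}
Replacing the first term of $G$ by $\|z_1\|^2$ gives a closed convex semialgebraic function $\widetilde G$ that is comparable to $G$ near $0$. The functions
\[
r\mapsto\inf\{\widetilde G(z)\mid z\in L,\ \|z\|=r\},\qquad r\mapsto\inf\{\dist(z,L)\mid z\in\Phi,\ \|z\|=r\}
\]
are semialgebraic, and positive by uniqueness and compactness. Each is either identically $+\infty$ or, by convexity, $O(r)$ as $r\downarrow0$. By (F2), $\gamma_P$ and $\eta_D$ exist and are rational. The same argument applies to $\gamma_D$ and $\eta_P$.

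If $L\cap\cT_\Phi(0)=\{0\}$, then $\dist(z,L)\ge c\|z\|$ on the closed cone $\cT_\Phi(0)\supseteq\Phi$, so $\eta_D=1$. Otherwise take a unit vector $\zeta\in L\cap\cT_\Phi(0)$. By (\ref{two}), the point $\Pi_\Phi(t\zeta)$ has norm $t+O(t^2)$ and distance $O(t^2)$ from $L$, so $\eta_D\le\frac12$.

For $z$ near $0$, apply the definition of $\eta_D$ to $\Pi_\Phi z$ and use (\ref{two}). This gives
\begin{equation}\label{proj}
\|z\|=O\Big(\big(G(z)^{1/2}+\dist(z,L)\big)^{\eta_D}\Big),
\end{equation}
and taking $z\in L$ shows $\gamma_P\ge\eta_D/2$. Next apply Proposition \ref{extend} with $q=1/\gamma_D$ and any $p>1/\gamma_P$. On $\Phi$ it gives $\eta_D\ge q'/p$. Letting $p\downarrow1/\gamma_P$, we obtain $\gamma_P\le(1-\gamma_D)\eta_D$.

Finally, $\eta_D=1$ forces $\gamma_P=\frac12$ by the lower bound. Conversely, $\gamma_P=\frac12$ forces $\eta_D>\frac12$ by the upper bound, and then $\eta_D=1$. With (\ref{cones}) this proves (i). The remaining assertions follow by symmetry.
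\end{proof}

\begin{theorem}\label{kkt}
Let $\bZ$ be the unique KKT point, let $\gamma:=\min\{\gamma_P,\gamma_D\}$ and let $\varrho\in(0,1]$. Then $S_{\rm KKT}$ is robustly isolated calm of order $\varrho$ at the origin for $\bZ$ if and only if
\[
\varrho\le\rho:=\frac{\gamma}{1-\gamma}.
\]
\end{theorem}
\begin{proof}
We first show that the property in question is equivalent to
\begin{equation}\label{eb}
\|(z,\lambda)\|=O(\|(u,v)\|^\varrho)\qquad\text{for }(z,\lambda)\in\Sigma(u,v)\text{ and small }(u,v).
\end{equation}
The equation $F(Z)=\delta$ holds exactly when the pair
\[
z=\cA(X-\bX)-(0,\delta_2,\delta_3),\qquad\lambda=(\nabla h(\cQ X),\,y+\delta_2,\,S+\delta_3)-\bar\lambda
\]
satisfies $\lambda\in\partial G(z)$ and $\cA^*\lambda=\delta_1+\cB^*\delta_2+\delta_3$. These formulas define a bijection from $S_{\rm KKT}(\delta)$ onto $\Sigma(u,v)$, where
\[
u=-\Pi_{L^\perp}(0,\delta_2,\delta_3),\qquad v=\cA(\cA^*\cA)^{-1}(\delta_1+\cB^*\delta_2+\delta_3).
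\]
Moreover $\|Z-\bZ\|=O(\|(z,\lambda)\|+\|\delta\|)$. So (\ref{eb}) and Proposition \ref{exist} give robust isolated calmness of order $\varrho$.

Conversely, given $(z,\lambda)\in\Sigma(u,v)$, define $Z$ by $\cA(X-\bX)=z-u$ and $(w,y,S)=\bar\lambda+\lambda$. Then $Z\to\bZ$ as $(u,v)\to0$, and
\[
w=\nabla h(\cQ X+u_1),\quad y\in\mathcal N_\cP(\cB X-b+u_2),\quad S\in\partial\theta(X+u_3),\quad\cA^*\lambda=\cA^*v.
\]
As $\nabla h$, $\Pi_\cP$ and ${\rm Prox}_\theta$ are locally Lipschitz, $\|F(Z)\|=O(\|(u,v)\|)$ and $\|(z,\lambda)\|=O(\|Z-\bZ\|+\|u\|)$. Hence isolated calmness of order $\varrho$ implies (\ref{eb}).

\emph{Necessity.} Assume (\ref{eb}). For small $z\in L\setminus\{0\}$, put $v:=\varepsilon\|z\|^{1/\varrho-1}z$ and take $(z_v,\lambda_v)\in\Sigma(0,v)$. If the constant $\varepsilon>0$ is small enough, then $\|z_v\|\le\frac12\|z\|$. Since $z-z_v\in L$,
\[
G(z)\ge G(z_v)+\langle\lambda_v,z-z_v\rangle\ge\langle v,z-z_v\rangle\ge\tfrac\varepsilon2\|z\|^{1+1/\varrho}.
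\]
So $\gamma_P\ge\varrho/(1+\varrho)$, and likewise for $\gamma_D$. This means $\varrho\le\rho$.

\emph{Sufficiency.} Put $p=q=1/\gamma$. Estimate (\ref{ext}) and its dual counterpart hold. For $\gamma<\frac12$ this is Proposition \ref{extend}, and for $\gamma=\frac12$ it is (\ref{proj}) with $\eta_D=\eta_P=1$. For $(z,\lambda)\in\Sigma(u,v)$ write $N:=\|(z,\lambda)\|$ and $r:=\|(u,v)\|$. Adding the two estimates and using (\ref{fenchel}), we get
\[
N^p=O\big(Nr+r^{p/(p-1)}\big).
\]
Whichever term dominates, $N=O(r^{1/(p-1)})=O(r^\rho)$.
\end{proof}

We now show that Theorem \ref{relations} lists every relation among the exponents. The construction links $2\times2$ minors, as in Sturm's example \cite{Sturm2000} and in the conic representation of rational powers \cite{BN2001}; Reznick's mediated sets \cite{Reznick1989} are a related idea. The additional task here is to prescribe four exponents at once while keeping both solutions unique.

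\begin{theorem}\label{realize}
Let $\gamma_P,\gamma_D\in(0,\frac12]$ and $\eta_P,\eta_D$ be rational numbers satisfying (\ref{region}). Then some problem $\min\{\|X\|_2\mid\cB X=b\}$ has a unique KKT point with exactly these exponents.
\end{theorem}
\begin{proof}
\emph{Step 1: a directed graph.} We build a finite set $J\supseteq\{0,1,2,3,4\}$ in which each vertex $k$ of $J^\circ:=J\setminus\{0,4\}$ has two distinct successors $k^-\ne4$ and $k^+\ne0$.

Given distinct $i,j\in J^\circ$ and a rational $\pi=\pi_1/\pi_2\in[0,1]$, we may add a path $i=k_0,k_1,\dots,k_{\pi_2}=j$. Its interior vertices are new, and their successors are their two neighbors on the path. We denote the vertex $k_{\pi_1}$ by $[i,j;\pi]$. A function $\varphi$ that is affine along the path takes the value $(1-\pi)\varphi_i+\pi\varphi_j$ there.

By (\ref{region}) there are rational $\xi,\xi'\in[0,1]$ with
\[
\frac{1-\xi}{2}+\xi(1-\gamma_D)=\frac{\gamma_P}{\eta_D},\qquad
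\frac{1-\xi'}{2}+\xi'(1-\gamma_P)=\frac{\gamma_D}{\eta_P}.
\]
Put $1^-=2^-=0$ and $2^+=3^+=4$, and let
\[
1^+=\begin{cases}4,&\eta_D=1,\\ \big[1,[2,3;\xi];\frac{\eta_D}{1-\eta_D}\big],&\eta_D\le\frac12,\end{cases}
\qquad
3^-=\begin{cases}0,&\eta_P=1,\\ \big[3,[2,1;\xi'];\frac{\eta_P}{1-\eta_P}\big],&\eta_P\le\frac12.\end{cases}
\]
From every vertex one can reach $\{0,4\}$ by passing to successors. So the random walk that picks each successor with probability $\frac12$ reaches $\{0,4\}$ in finite expected time.

We treat four cases, one for each exponent. In each, define $\varphi:J\to[0,1]$ by the table and extend it affinely along the paths. The last column is $e:=\min_{J^\circ}\varphi$.
\[
\begin{array}{c|ccccc|c}
\text{case}&\varphi_0&\varphi_1&\varphi_2&\varphi_3&\varphi_4&e\\\hline
{\rm I}&0&\gamma_P&1/2&1-\gamma_D&1&\gamma_P\\
{\rm II}&0&\eta_D&1&1&1&\eta_D\\
{\rm III}&1&1-\gamma_P&1/2&\gamma_D&0&\gamma_D\\
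{\rm IV}&1&1&1&\eta_P&0&\eta_P
\end{array}
\]
Call $k\in J^\circ$ \emph{exceptional} if $k^+=4$ in case II, or if $k^-=0$ in case IV. Exceptional vertices have $\varphi_k=1$. At all other $k\in J^\circ$,
\begin{equation}\label{mean}
2\varphi_k=\varphi_{k^-}+\varphi_{k^+}.
\end{equation}
This is clear on the paths and at $k=2$. If $\eta_D\le\frac12$ and $\pi=\eta_D/(1-\eta_D)$, then
\[
\varphi_{1^+}=(1-\pi)\varphi_1+\pi\varphi_1/\eta_D=2\varphi_1
\]
in cases I and II. If $\eta_D=1$, then $\gamma_P=\frac12$, and vertex $1$ behaves like vertex $2$. The same computation handles $k=3$ in cases III and IV. The functions of cases I and III add up to $1$, which settles the remaining instances.

\emph{Step 2: the problem.} Let $\mathcal N\subseteq\mathcal S^J$ be spanned by the matrices $E_{kk}-\sym E_{k^-k^+}$ for $k\in J^\circ$, and by the matrices $\sym E_{0j}$ for those $j\ne0$ such that $\{0,j\}$ is not a pair $\{k^-,k^+\}$. Put
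\[
\cM:=\mathcal S^J\cap\mathcal N^\perp,\quad\cM':=\mathcal N+{\rm span}\{E_{00},E_{44}\},\quad L_0:=\{M\in\cM\mid M_{00}=M_{44}=0\}.
\]
Then $\cM'=\mathcal S^J\cap L_0^\perp$. Elements of $\cM$ satisfy $M_{k^-k^+}=M_{kk}$. For elements of $\cM'$, the number $-2M_{k^-k^+}$ is the sum of $M_{jj}$ over all $j\in J^\circ$ with the same pair of successors as $k$. Consequently, if $M\succeq0$ lies within $O(r)$ of $\cM$ or of $\cM'$, then
\begin{equation}\label{minor}
M_{kk}\le2\sqrt{M_{k^-k^-}M_{k^+k^+}}+O(r)\qquad\forall k\in J^\circ.
\end{equation}
In particular, if $M\succeq0$ lies in $L_0$ or in $\mathcal N$, then $\{k\mid M_{kk}>0\}$ is a subset of $J^\circ$ closed under taking successors. It is therefore empty, and $M=0$. By separation, each of $\cM'$ and $\cM$ contains a positive definite matrix.

Let $\bX:=I-E_{00}$ and $\bS:=E_{44}$. Let $\cB$ be a surjective linear map on $\Re^{J\times J}$ with kernel $L_0$, and put $b:=\cB\bX$. This is (\ref{p}) with $\cP=\{0\}$, $C=0$, $\cQ=0$ and $h(\tau)=\tau^2$. We have
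\[
\partial\theta(\bX)=\{S\succeq0\mid\tr S=1,\ S_{00}=0\},\qquad\partial\theta^*(\bS)=\{X\mid\|X\|_2=X_{44}\}.
\]
As $\bS\in\partial\theta(\bX)\cap L_0^\perp$, the pair $(\bX,\bS)$ extends to a KKT point. The variable $w$ is decoupled and $\cB^*$ is injective. So the exponents of Definition \ref{exps} are the best ones in the estimates of $\|X-\bX\|$ or $\|S-\bS\|$ by a power of the following residuals $r$:
\[
\begin{array}{lll}
{\rm I}:& X-\bX\in L_0,& r=\|X\|_2-1;\\
{\rm II}:& \|X\|_2=X_{44},& r=\dist(X-\bX,L_0);\\
{\rm III}:& S\in L_0^\perp,\ \|S\|_*\le1,\quad& r=1-\langle\bX,S\rangle;\\
{\rm IV}:& S\in\partial\theta(\bX),& r=\dist(S,L_0^\perp).
\end{array}
\]

\emph{Step 3: an estimate for semidefinite matrices.} Let $0<r\le1$ and let $M\succeq0$ range over a bounded set. In cases I and II assume $\dist(M,\cM)+M_{44}=O(r)$, with $M_{44}=0$ in case II. In cases III and IV assume $\dist(M,\cM')+M_{00}=O(r)$, with $M_{00}=0$ in case IV. We claim that
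\begin{equation}\label{claim}
M=M_{00}E_{00}+O(r^e)\quad\text{(I, II)},\qquad M=M_{44}E_{44}+O(r^e)\quad\text{(III, IV)}.
\end{equation}

Put $x_k:=\log\max\{1,r^{-\varphi_k}M_{kk}\}\ge0$. The numbers $x_0$ and $x_4$ are bounded by assumption, and $x_k$ is bounded at exceptional vertices by (\ref{minor}). Using (\ref{mean}) and (\ref{minor}) at the other vertices, we find a constant $c$ with
\[
x_0,x_4\le c,\qquad x_k\le\tfrac12(x_{k^-}+x_{k^+})+c\quad\forall k\in J^\circ.
\]
Iteration gives $x_k\le c(1+T_k)$, where $T_k$ is the expected time for the walk from $k$ to reach $\{0,4\}$. Hence $M_{kk}=O(r^{\varphi_k})$ for all $k$.

In cases I and II, semidefiniteness now bounds every entry outside row and column $0$ by $O(r^e)$. Each off-diagonal entry of row $0$ equals, up to $O(r)$, either $0$ or some $M_{kk}$ with $k\in J^\circ$. In cases III and IV, semidefiniteness bounds every entry outside row and column $4$. Each off-diagonal entry of row $4$ equals, up to $O(r)$, a fixed linear combination of the $M_{kk}$ with $k\in J^\circ$; here we use that $\{0,4\}=\{2^-,2^+\}$. This proves (\ref{claim}).

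\emph{Step 4: the exponent $e$ is valid.} Let $X$ and $S$ be near $\bX$ and $\bS$. In cases I and II take $M:=\|X\|_2I-\sym X\succeq0$. Then $M=E_{00}-(X-\bX)+O(r)$ and $M_{00}=1+O(r)$, while $M_{44}=r$ in case I and $M_{44}=0$ in case II. So (\ref{claim}) gives $\|X-\bX\|=O(r^e)$. In case IV take $M:=S$. As $\tr S=1$, (\ref{claim}) gives $\|S-\bS\|=O(r^e)$.

In case III split $\sym S=M-M'\in\cM'$ into its positive and negative parts. Then $\tr M+\tr M'\le\|S\|_*\le1$, and
\[
r=(1-\tr M)+M_{00}+(\tr M'-M'_{00})
\]
is a sum of three nonnegative terms. Hence $M_{00}\le r$ and $\tr M'\le1-\tr M\le r$, and (\ref{claim}) gives $\|\sym S-\bS\|=O(r^e)$. The set $\partial\theta(\bX)$ consists of symmetric matrices, so Proposition \ref{qg} for $\theta^*$ gives $\|S-\sym S\|=O(r^{1/2})=O(r^e)$.

When $r=0$, these arguments apply with any positive number in place of $r$. Cases I and III and convexity then show that the KKT point is unique.

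\emph{Step 5: the exponent $e$ is best possible.} Choose $0\prec\widehat M\preceq I$, in $\cM$ for cases I and II and in $\cM'$ for cases III and IV. For small $t>0$ let $\Lambda:={\rm Diag}(t^{\varphi_k/2})$, except that $\Lambda_{44}:=0$ in case II and $\Lambda_{00}:=0$ in case IV. Put $M:=\Lambda\widehat M\Lambda\succeq0$. By (\ref{mean}), $M\in\cM$ in case I and $M\in\cM'$ in case III. In cases II and IV only the equations belonging to exceptional vertices can fail, and they fail by $O(t)$.

In cases I and II put $X:=\bX-M+M_{00}E_{00}+M_{44}E_{44}$. Then $X\to\bX\succeq0$ as $t\downarrow0$, $X_{44}=1$ and $X\preceq(1+M_{44})I$. Thus $1\le\|X\|_2\le1+M_{44}$ for small $t$. So $X$ is admissible with $r=O(t)$, whereas $\|X-\bX\|\ge M_{11}=\widehat M_{11}t^e$.

In cases III and IV put $S:=M/\tr M$. Then $S\to\bS$ and $1-\langle\bX,S\rangle=S_{00}$. So $S$ is admissible with $r=O(t)$, whereas $\|S-\bS\|\ge S_{33}\ge ct^e$ for some $c>0$.
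\end{proof}

We can now extend the list of characterizations in \cite[Theorem 4.4]{YCZ2024}. Neither uniqueness nor a constraint qualification is assumed. The equivalence of (a) and (b) is the known part \cite{CS2018,YCZ2024,NP2026}.

\begin{theorem}\label{main}
Let $\theta$ be a polyhedral spectral function, and let $\bZ$ be a KKT point of (\ref{p}) with $\nabla^2h(\cQ\bX)\succ0$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $S_{\rm KKT}$ is robustly isolated calm at the origin for $\bZ$.
\item[(b)] The primal SOSC or the dual SRCQ holds, and the dual SOSC or the primal SRCQ holds.
\item[(c)] $S_{\rm KKT}$ is robustly isolated calm of some order $\varrho>\frac12$ at the origin for $\bZ$.
\item[(d)] $\bZ$ is the unique KKT point, $\eta_P>\frac12$ and $\eta_D>\frac12$.
\item[(e)] Problems (\ref{p}) and (\ref{d}) both have growth of some order less than $3$.
\item[(f)] Problems (\ref{p}) and (\ref{d}) have growth of some orders $p,q\in[2,4)$ with
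\[
\max\Big\{\frac2p+\frac1q,\ \frac1p+\frac2q\Big\}>1.
\]
\end{itemize}
The thresholds are optimal for the spectral norm. None of the strict inequalities in (c), (d), (e) can be made weak. For each rational pair $p,q\ge2$ not allowed in (f), there is a problem with these growth orders for which (a) fails.
\end{theorem}
\begin{proof}
Each statement implies uniqueness of the KKT point, because $\Sigma(0,0)$ is convex; for (b) we use (\ref{cones}). By Theorems \ref{relations} and \ref{kkt}, each of (a), (b), (d) says that $\gamma_P=\gamma_D=\frac12$, and each of (c), (e) says that $\min\{\gamma_P,\gamma_D\}>\frac13$. Clearly (a) implies (c), and (e) implies (f).

Assume (f), say with $2/p+1/q>1$. Then $2\gamma_P>1-\gamma_D$, so (\ref{region}) gives $\eta_D>\frac12$. Hence $\eta_D=1$ and $\gamma_P=\frac12$. Now (\ref{region}) gives $\eta_P\ge2\gamma_D\ge2/q>\frac12$, which is (d).

For optimality we use Theorem \ref{realize}. The quadruple $(\gamma_P,\gamma_D,\eta_P,\eta_D)=(\frac13,\frac13,\frac12,\frac12)$ has $\rho=\frac12$, which settles (c), (d) and (e). If $p\ge4$, take $(\frac14,\frac12,1,\frac12)$, and argue symmetrically if $q\ge4$. If the maximum in (f) is at most $1$, take $\gamma_P=1/p$, $\gamma_D=1/q$, $\eta_P=\gamma_D/(1-\gamma_P)$ and $\eta_D=\gamma_P/(1-\gamma_D)$.
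\end{proof}

\begin{remark}
Eliminating $\eta_P$ and $\eta_D$ from (\ref{region}) shows that the possible pairs $(\gamma_P,\gamma_D)$ are exactly the rational points of $(0,\frac12]^2$ with
\[
\big(\gamma_P=\tfrac12\ \text{ or }\ 2\gamma_P+\gamma_D\le1\big)\quad\text{and}\quad\big(\gamma_D=\tfrac12\ \text{ or }\ \gamma_P+2\gamma_D\le1\big).
\]
So the exact primal growth order $p$ can be any rational number above $2$, but the dual order is then at least $p/(p-2)$. The gap behind (e) and (f) cannot be seen in either problem alone.

Furthermore, once both SRCQs fail, their exponents no longer determine $\rho$. For example, if $\eta_P=\eta_D=\eta\le\frac12$, the possible values of $\rho$ are all rationals in $[\eta/(2-\eta),\eta]$.
\end{remark}

\begin{remark}\label{hyp}
In \cite{YCZ2024}, $h$ is assumed essentially strictly convex, but the proofs there use positivity of its Hessian. Such a hypothesis is needed. For the scalar problem $\min\{(X-1)^4-X+|X|\}$ both SRCQs hold, yet the KKT mapping has order only $\frac13$. We have also left out condition (b) of \cite[Theorem 4.4]{YCZ2024}, which involves a subcone of the critical cone. It fails for $\min\{|X|\mid X=1\}$, although the KKT mapping of that problem is affine near the origin.
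\end{remark}

\section{Conclusion}
We have determined all relations among the exponents of the two SRCQs, the two growth conditions and the KKT mapping, at a unique KKT point of a problem with a polyhedral spectral regularizer. This gives characterizations of the robust ICKKTM with optimal thresholds, valid in particular for all Ky Fan norms. We do not know the smallest matrix size at which a given quadruple occurs, or what replaces (\ref{region}) when the solutions are not unique or $f$ is not polyhedral.

\end{document}
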